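# The Price of Independent Labels in Multigroup Fair Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty aware (UA) ranking draws a label for each of $n$ candidates independently from a predictor, and sorts the candidates by these labels. Devic et al. (2024) showed that UA ranking with a multiaccurate predictor gives every protected group nearly its correct share of every position. Their theorem assumes i.i.d. candidates with independent true labels, and they asked what can be guaranteed otherwise.

We answer this question for UA ranking up to constant factors. In the worst case, the best predictor gives every group a $\Theta(n^{-1/4})$ fraction of the top-$k$ positions it merits, simultaneously for all $k$. The impossibility result needs only binary labels correlated through one coin flip. For learned predictors, it holds even with deterministic labels. The matching guarantee is achieved by a boosting algorithm, for arbitrary overlapping groups and arbitrary correlations. If the sampled labels may share randomness, the optimal fraction becomes $\Theta(1/\log n)$.

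## 1 Introduction

A hiring platform typically trains one model, applies it separately to each applicant, and turns the results into a ranking. Devic et al. (2024) studied when this pipeline is fair. They showed that UA ranking is anonymous and stable, and that it turns multiaccuracy of the predictor into a guarantee for each group at each position. That guarantee rests on two assumptions.

**Independent candidates.** Every applicant pool consists of i.i.d. draws from one population.

**Independent labels.** Given the candidates, their true labels are independent.

Both can fail for ordinary reasons. The mix of applicants changes from one opening to the next, and a shift in demand can raise the merit of everyone with a given skill. Devic et al. conclude by asking for guarantees with correlated labels and non-i.i.d. data.

Accurate prediction does not provide such guarantees. Suppose that candidate 1 always has label 2, and one fair coin gives all the others label 3 or gives all of them label 1. Candidate 1 is the best with probability $1/2$. Given the exact marginal distributions, UA ranking puts this candidate first with probability $2^{-(n-1)}$.

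A predictor could, however, be trained to compensate for such errors. We ask how fair UA ranking can be with the *best possible* predictor, whether or not that predictor is accurate.

### 1.1 Our Contributions

Following Singh et al. (2021), we measure fairness by a factor $\phi$. For every $k$, each group should receive at least $\phi$ times the expected number of top-$k$ positions that it would receive under the true labels. A uniformly random ranking achieves $\phi=1/n$. We determine the order of the optimal factor.

| Setting | Optimal worst-case factor |
|---|---|
| i.i.d. pools and independent labels (Devic et al., 2024) | $1$ |
| Arbitrary pools and labels | $\Theta(n^{-1/4})$ |
| Arbitrary pools, independent labels, learned predictor | $\Theta(n^{-1/4})$ |
| Arbitrary pools and labels, shared randomness | $\Theta(1/\log n)$ |

Here "learned" allows a small additive slack and any sample size that does not depend on the size of the domain.

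In Section 3, we prove the impossibility results. They use $O(\log n)$ disjoint groups, and pools that are i.i.d. given a hidden scenario. They also show that the additive guarantee of Devic et al. can fail by a constant share of a position.

In Section 4, we prove the matching guarantee. The algorithm repeatedly finds a group that is underserved at some cutoff, and increases a weight attached to its members. The main work is choosing the increments and the label distribution for each weight. The ranking function is unchanged, so it remains anonymous and stable.

In Section 5, we allow shared randomness. The loss is then only logarithmic, so the polynomial loss is caused by sampling labels independently.

All bounds are asymptotic, and we have not optimized constants. As in Devic et al., a predictor sees one candidate at a time.

### 1.2 Related Work

**Fairness under uncertain merit.** Singh et al. (2021) introduced $\phi$-fairness and the fair ranking obtained by sampling merits. They consider one fixed pool and sample from the joint distribution of its merits. Devic et al. (2024) sample independently, so that ordinary predictors can be used. Our results measure the cost of this step. Dwork et al. (2019) earlier related multigroup fairness of predictors to deterministic rankings.

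**Limits of scoring.** The closest negative result we know is by Singh, Kash, and Ohannessian (2026). They give examples in which sorting by deterministic or independent random scores misses the optimal tradeoff between utility and a disparity measure. We study a different objective, and obtain matching bounds in terms of $n$. Comparing correlated and independent distributions is also the theme of the correlation gap (Agrawal et al., 2012). There the marginals are fixed, whereas we may choose them freely.

**Boosting.** Our algorithm follows the audit-and-update pattern of Hébert-Johnson et al. (2018) and Kim et al. (2019). Their analyses track progress towards the ground truth predictor. That predictor can be very unfair here, so we instead use a charging argument within each pool.

## 2 Notation and Preliminaries

### 2.1 Predictors and Rankings

Let $\mathcal X$ be a set of individuals, identified with their features. A *pool* is a vector $\mathbf x\in\mathcal X^n$. A *predictor* is a map $f:\mathcal X\to\Delta_L$, where $\Delta_L$ is the set of distributions on $[L]$. Higher labels are better.

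UA ranking draws a label from $f(x_i)$ independently for each $i$, and sorts by decreasing label with uniform tie breaking. Equivalently, it sorts by independent *scores*, each a sampled label plus a uniform number in $[0,1)$. Scores have continuous distributions. The resulting position probabilities are computable in polynomial time (Devic et al., 2024, Proposition 10).

### 2.2 Entitlements and Fairness

**Definition 1 (Entitlement and allocation).** An *environment* is a joint distribution of a pool and its true labels. Let $\sigma(i)$ be the position of candidate $i$ when the pool is sorted by true labels, with uniform tie breaking. The *entitlement* of a group $S\subseteq\mathcal X$ at cutoff $k$ is
$$e_k(S)=\mathbb E\,\big|\{i: x_i\in S,\ \sigma(i)\le k\}\big|.$$
The *allocation* $a_k(S;f)$ is the expected number of members of $S$ in the first $k$ positions of the UA ranking with predictor $f$.

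**Definition 2 (Fairness).** Let $\mathcal C$ be a collection of groups. A predictor $f$ is *$(\mathcal C,\phi,\epsilon)$-fair* if
$$a_k(S;f)\ge\phi\cdot(e_k(S)-\epsilon)\qquad\text{for all }S\in\mathcal C,\ k\in[n].$$
Let $\phi^*(n)$ be the supremum of all $\phi$ such that every environment with pool size $n$ on a finite domain has a $(2^{\mathcal X},\phi,0)$-fair predictor.

The predictor may use any number of labels, regardless of the number of true labels. For a fixed pool of distinct individuals, singleton groups, and $\epsilon=0$, this is the $\phi$-fairness of Singh et al. (2021).

Under the two independence assumptions, Theorem 16 of Devic et al. implies $|a_k(S;f)-e_k(S)|\le kLn^2\alpha$ for every $(\mathcal C,\alpha)$-multiaccurate $f$, provided $\mathcal X\in\mathcal C$. Thus it gives $\phi=1$, with slack vanishing as $\alpha\to0$.

We use one elementary fact repeatedly. If $N$ is binomial with mean at least $k\ge1$, then
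$$\mathbb E\min\{N,k\}\ge k/2.\tag{1}$$
By monotonicity we may assume that the mean is $k$. Then $\mathbb E\max\{k-N,0\}=\frac12\mathbb E|N-k|\le\frac12\sqrt k\le k/2$.

## 3 Limits of Uncertainty Aware Rankings

We first construct a distribution of pools on which some group must receive a small allocation. We then supply true labels in two different ways.

### 3.1 Conflicts between Cutoffs

Let $m=2^J\ge2$ and $n\ge128m^4$. The domain is partitioned into groups $S_0,\dots,S_J$ and one filler individual. Let $\mathcal C=\{S_0,\dots,S_J\}$. Put $k_0=1$, and for $1\le j\le J$ put
$$p_j=\frac{2^{j-1}}m,\qquad k_j=\Big\lfloor\frac{np_j}8\Big\rfloor\ge 8m^32^j,\qquad \pi_j=\frac{\pi_0}{mj^2}.$$
Choose $\pi_0$ so that $\sum_{j=0}^J\pi_j=1$. Then $\sum_{j\ge1}\pi_j\le2\pi_0/m$, and $\pi_jk_j\ge1/2$ for every $j\ge0$.

To generate a pool, draw a scenario $q\in\{0,\dots,J\}$ with probability $\pi_q$, and then draw $n$ candidates i.i.d. as follows.

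- In scenario $0$, a candidate belongs to $S_0$ with probability $1/n$, and to $S_j$ with probability $jm/n$ for each $j\ge1$. Otherwise it is the filler.
- In scenario $q\ge1$, a candidate belongs to $S_q$ with probability $k_q/n$. Otherwise it belongs to $S_0$.

A candidate from $S_j$ in scenario $q$ is drawn from a distribution $\mathcal D_{j,q}$ on $S_j$, specified later. Given a predictor, let $F_{j,q}(t)$ be the probability that such a candidate has score above $t$.

The true labels will entitle $S_q$ to a constant fraction of the top $k_q$ positions in scenario $q$. To see where the exponent comes from, consider $S_1$. Its scenario has probability about $1/m$, and its cutoff is about $n/m$. A factor $\phi\approx1/m$ therefore requires an allocation of about $n/m^3$. Scenario $0$ supplies at most $m$, which is too little when $n\gg m^4$. So members of $S_1$ must draw high scores with probability about $1/m$, and then about $m$ of them suffice to displace $S_0$ in scenario $0$.

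**Lemma 3.** Suppose that $|F_{j,q}(t)-F_{j,0}(t)|\le1/(2m)$ for all $j,q,t$. Then some $j\in\{0,\dots,J\}$ satisfies
$$a_{k_j}(S_j;f)<5\pi_jk_j/m.$$

*Proof.* Assume that the inequality fails for every $j\ge1$. We prove it for $j=0$. By continuity, choose $t_1>\dots>t_J$ with $F_{0,0}(t_j)=p_j$, and put $t_{J+1}=-\infty$.

Fix $j\ge1$. In scenario $j$, we have $F_{0,j}(t_j)\ge p_j/2$. Among any $n-1$ candidates, the number who belong to $S_0$ and score above $t_j$ is therefore binomial with mean
$$\mu\ge(n-1)(1-k_j/n)\,p_j/2\ge np_j/4\ge2k_j.$$
By Chebyshev's inequality, this number is below $k_j$ with probability at most $4/\mu\le2/k_j$. A candidate reaches the top $k_j$ only if it scores above $t_j$ or this event occurs for the other candidates.

The only other scenario containing $S_j$ is scenario $0$, which has $jm$ of its members in expectation. Hence
$$a_{k_j}(S_j;f)\le\pi_j\big(k_jF_{j,j}(t_j)+2\big)+\pi_0jm=\pi_jk_j\Big(F_{j,j}(t_j)+\frac{2+m^2j^3}{k_j}\Big).$$
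Since $j^3\le4\cdot2^j$, the last fraction is at most $1/m$. Our assumption gives $F_{j,j}(t_j)\ge4/m$, and so $F_{j,0}(t_j)\ge3/m$.

Now consider a member of $S_0$ in scenario $0$. Its score exceeds $t_1$ with probability $1/m$, and lies in $(t_{j+1},t_j]$ with probability $p_j$. In the latter case, each other candidate independently beats it with probability at least $(jm/n)(3/m)=3j/n$. It is then first with probability at most $(1-3j/n)^{n-1}\le4^{-j}$.

Scenario $0$ contains one member of $S_0$ in expectation. Granting $S_0$ the first position in all other scenarios, we obtain
$$a_1(S_0;f)\le\pi_0\Big(\frac1m+\sum_{j=1}^Jp_j4^{-j}\Big)+\sum_{j=1}^J\pi_j\le\frac{3.5\,\pi_0}{m}.\qquad\square$$

The proof uses only that scores are independent and continuously distributed. The results of this section therefore also apply to Plackett–Luce rankings and to sorting with Gaussian noise.

### 3.2 Correlated Labels

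**Theorem 4.** Let $m\ge2$ be a power of two and $n\ge128m^4$. There is an environment with binary labels and $1+\log_2m$ disjoint groups in which no predictor is $(\mathcal C,40/m,1/16)$-fair. Each true label depends only on the individual and on one fair coin, which is independent of the pool.

*Proof.* Let each $S_j$ be a single element of $\mathcal X$. The hypothesis of Lemma 3 then holds for every predictor. On heads, give label 2 to $S_0$. On tails, give label 2 to $S_1,\dots,S_J$. All other labels are 1.

In scenario $j$, with probability $1/2$, the candidates with label 2 are exactly the members of $S_j$. Their number is binomial with mean $k_j$. By (1),
$$e_{k_j}(S_j)\ge\pi_jk_j/4\qquad(0\le j\le J).\tag{2}$$
Since $\pi_jk_j\ge1/2$, we have $e_{k_j}(S_j)-1/16\ge\pi_jk_j/8$. Fairness would thus require $a_{k_j}(S_j;f)\ge5\pi_jk_j/m$ for every $j$, contradicting Lemma 3. $\square$

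### 3.3 Independent Labels and Learned Predictors

If the true labels are drawn independently from a ground truth predictor $f^*$, then $f^*$ is perfectly fair for every distribution of pools. Nevertheless, a learner faces the same barrier as in Theorem 4.

**Theorem 5.** Let $m,n$ be as in Theorem 4, and let $s\ge1$. There is a finite domain with $1+\log_2m$ disjoint groups for which the following holds. For every learner that sees $s$ independent labeled pools, there is an environment in which

1. each individual has a fixed binary label, and
2. with probability at least $9/10$, the learner's predictor is not $(\mathcal C,40/m,1/16)$-fair.

*Proof.* Let $\eta=1/(12m)$ and $N=\max\{n^2,sn/\eta\}$. Give each $S_j$ exactly $(J+1)N$ elements. Partition it uniformly at random into blocks $B_{j,0},\dots,B_{j,J}$ of size $N$, independently for each $j$. Let $\mathcal D_{j,q}$ be uniform on $B_{j,q}$.

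Members of the blocks $B_{j,j}$ have label 2, and everyone else has label 1. In scenario $j$, the candidates with label 2 are exactly those from $S_j$, so (2) holds.

Condition on the sample, the scenarios of its pools, and the learner's randomness. This fixes $f$ and the blocks of at most $sn$ observed individuals. All partitions consistent with this information give it the same likelihood. Thus the unobserved part of $B_{j,q}$ is a uniform subset of the unobserved part of $S_j$, of a fixed size at least $(1-\eta)N$.

For each individual, consider the probability of scoring above $t$. Let $\bar F_j(t)$ be its average over the unobserved part of $S_j$, and $\hat F_{j,q}(t)$ its average over the unobserved part of $B_{j,q}$.

Hoeffding's (1963) inequality states that the mean of $M$ values sampled without replacement from a population in $[0,1]$ deviates from the population mean by more than $\eta$ with probability at most $2e^{-2M\eta^2}$. Apply it for every $j,q$, at points where $\bar F_j$ equals $\eta,2\eta,\dots,1-\eta$. The probability of any such deviation is at most
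$$(J+1)^2\cdot12m\cdot2e^{-N\eta^2}\le24m^3e^{-100m^6}<1/10.$$

If there is none, monotonicity gives $|\hat F_{j,q}-\bar F_j|\le2\eta$ everywhere. Restoring the observed individuals gives $|F_{j,q}-\bar F_j|\le3\eta=1/(4m)$. Lemma 3 now applies, and $f$ is unfair as in the proof of Theorem 4. By averaging, some fixed partition makes the learner fail with probability at least $9/10$. $\square$

These examples also rule out an additive guarantee.

**Corollary 6.** There is an absolute constant $c>0$ such that, for all large $n$, the failures in Theorems 4 and 5 can be taken to have the following form. For some group and some position, the probability that the group holds that position is smaller by at least $c$ under UA ranking than under the true labels.

*Proof.* Take $m=32$. Lemma 3 and (2) give an index $j$ with $e_{k_j}(S_j)-a_{k_j}(S_j;f)\ge3\pi_jk_j/32$. One of the first $k_j$ positions contributes at least $3\pi_j/32$ to this difference, and $\pi_j\ge1/1600$. $\square$

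In the normalization of Devic et al., this is an error of $c/n$, while no ranking can have error above $1/n$.

## 4 A Matching Multigroup Fairness Guarantee

We now show that no environment is worse than those above by more than a constant factor. Throughout this section, let
$$\theta=n^{1/4},\qquad\phi_0=2^{-23}/\theta.$$

### 4.1 Predictors from Weights

Define the continuous nondecreasing function
$$H(v)=\begin{cases}\theta^2v^3&0\le v\le1/\theta,\\ \max\{1/\theta,\ v^{3/2}\}&1/\theta\le v\le1,\\ 1&v\ge1.\end{cases}$$
A weight function $W:\mathcal X\to[\theta^2,\infty)$ determines a predictor $f_W$ by
$$\mathbb P_{\lambda\sim f_W(x)}[\lambda\ge\ell]=H\big(W(x)/2^{\ell-1}\big),\qquad\ell\in[L].$$
Each individual thus has a $1/\theta$ chance of a substantial promotion. The cubic tail keeps the highest labels in a pool spread out, so that a small promotion past the strongest competitors is possible.

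For each cutoff $k$, define the increment
$$g_k=\min\{k,\ \sqrt{\theta k},\ \theta^2\}.$$

**Algorithm.** Given $\epsilon\in(0,1]$, put $R=\lceil23\theta^3/\epsilon\rceil$ and $L=\lceil\log_2(16n(R+1))\rceil$. Start with $W\equiv\theta^2$. While some $S\in\mathcal C$ and $k\in[n]$ satisfy
$$a_k(S;f_W)<\phi_0\,(e_k(S)-\epsilon),$$
add $g_k$ to $W(x)$ for every $x\in S$. Return $f_W$.

### 4.2 Fairness at Every Cutoff

**Theorem 7.** For every environment and every collection $\mathcal C$, the algorithm stops after fewer than $R=O(n^{3/4}/\epsilon)$ updates. Its output is $(\mathcal C,\phi_0,\epsilon)$-fair.

The proof tracks the strength of the competition in a single pool. Put
$$h(u)=\min\{u,\theta^2u^3\},\qquad G(u)=\max\{h(u)-1/n,\ 0\}.$$
The *level* of a pool with weights $W_1,\dots,W_n$ is the number $z>0$ satisfying
$$\sum_{i=1}^nG(W_i/z)=1.$$
The left side is continuous in $z$, falls from infinity to zero, and is strictly decreasing while positive. So the level exists, is unique, and is nondecreasing in each weight. Since $G$ vanishes on $[0,\theta^{-2}]$ and exceeds 1 on $(2,\infty)$,
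$$\tfrac12\max_iW_i\le z\le\theta^2\max_iW_i.\tag{3}$$

Finally, define
$$\rho_k=\begin{cases}k^{1/3}&k<4\theta^3,\\ (k/\theta)^{2/3}&k\ge4\theta^3.\end{cases}$$
For $k\in[n]$, both $\rho_k$ and $g_k$ are nondecreasing and lie in $[1,\theta^2]$.

The key lemma says that an update can raise the level substantially only if the updated candidates already receive a substantial allocation.

**Lemma 8.** Consider a pool with weights $W_i\ge\theta^2$ and level $z$, where $8\theta^2\max_iW_i\le2^{L-1}$. Let $b_{i,k}=H(\rho_kW_i/z)$.

1. UA ranking places candidate $i$ in the top $k$ with probability at least $2^{-13}b_{i,k}$.
2. For any $I\subseteq[n]$, adding $g_k$ to $W_i$ for all $i\in I$ raises the level by at most $24\theta^2\sum_{i\in I}b_{i,k}$.
3. $\sum_{j=1}^n1/(\rho_jg_j)\le23$.

The lemma is proved in Appendix A.

*Proof of Theorem 7.* The output is fair by the stopping rule, so we only need to bound the number of updates. Suppose that the algorithm makes $R$ updates $(S_1,k_1),\dots,(S_R,k_R)$. Weights remain at most $\theta^2(R+1)$, so Lemma 8 applies throughout.

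Fix any pool $\mathbf x$ and any true ranking $\sigma$. Let $W_i^t$ and $z^t$ be the weights and the level of this pool just before update $t$. Put
$$B=\sum_{t=1}^R\ \sum_{i:\,x_i\in S_t}H(\rho_{k_t}W_i^t/z^t).$$
The initial level is at most $\theta^4$ by (3). By part 2 of Lemma 8, all levels $z^t$ are at most
$$Z=\theta^4+24\theta^2B.$$

Call a pair $(t,i)$ a *claim* if $x_i\in S_t$ and $\sigma(i)\le k_t$. Call the claim *met* if $\rho_{k_t}W_i^t/z^t\ge1/\theta$. Each met claim contributes at least $1/\theta$ to $B$, so at most $\theta B$ claims are met.

To count unmet claims, consider the candidate $i$ with $\sigma(i)=j$. Each of its claims has $k_t\ge j$, and therefore raises its weight by at least $g_j$. Its initial weight is also at least $g_j$. If $(t,i)$ is its $d$-th unmet claim, then
$$d\,g_j\le W_i^t<\frac{z^t}{\theta\rho_{k_t}}\le\frac Z{\theta\rho_j}.$$
Hence this candidate has at most $Z/(\theta\rho_jg_j)$ unmet claims. Summing over $j$ and using part 3 of the lemma gives
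$$\#\text{claims}\le\theta B+23Z/\theta=553\,\theta B+23\theta^3.\tag{4}$$

Now take expectations over $(\mathbf x,\sigma)$, keeping the sequence of updates fixed. The expected number of claims is $\sum_te_{k_t}(S_t)$. By part 1 of the lemma, $\mathbb E B\le2^{13}\sum_ta_{k_t}(S_t;f_{W^t})$. Since $553\cdot2^{13}\le2^{23}$, inequality (4) yields
$$\sum_{t=1}^R\Big(e_{k_t}(S_t)-\frac{a_{k_t}(S_t;f_{W^t})}{\phi_0}\Big)\le23\theta^3.$$
The update rule makes every summand larger than $\epsilon$. This contradicts $R\epsilon\ge23\theta^3$. $\square$

Together with Theorem 4, this gives our main result.

**Theorem 9.** For every $n\ge1$,
$$2^{-24}\,n^{-1/4}\le\phi^*(n)\le270\,n^{-1/4}.$$

*Proof.* For the first inequality, apply Theorem 7 to the singleton groups, with $\epsilon$ at most half of the smallest positive entitlement. Then $a_k(\{x\};f)\ge(\phi_0/2)\,e_k(\{x\})$ for all $x$ and $k$. Summing over $x\in S$ extends this to every group.

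For the second inequality and $n\ge2048$, apply Theorem 4 with the largest admissible $m$. Then $128(2m)^4>n$, so $40/m\le270n^{-1/4}$. For smaller $n$, use $\phi^*(n)\le1$, which follows from $a_k(\mathcal X;f)=e_k(\mathcal X)=k$. $\square$

### 4.3 Learning from Labeled Pools

The same guarantee can be learned, which matches Theorem 5. Different training pools are independent, but dependence within a pool is unrestricted.

**Theorem 10.** Let $\mathcal C$ be finite and $\epsilon,\delta\in(0,1)$. Run the algorithm with tolerance $\epsilon/4$ on the empirical distribution of
$$s=O\big(n^2\epsilon^{-2}\log(2n|\mathcal C|/\delta)\big)$$
labeled pools. With probability at least $1-\delta$, its output is $(\mathcal C,\phi_0/4,\epsilon)$-fair. The number of arithmetic operations and group membership tests is polynomial in $n$, $|\mathcal C|$, $1/\epsilon$, and $\log(1/\delta)$.

*Proof.* If $Y\in[0,n]$ has mean $\mu$, convexity gives $\mathbb Ee^{Y/n}\le e^{2\mu/n}$ and $\mathbb Ee^{-Y/n}\le e^{-\mu/(2n)}$. Let $\hat\mu$ be the mean of $s$ independent copies. By Markov's inequality, each of the events $\hat\mu>2\mu+\beta$ and $\hat\mu<\mu/2-\beta$ has probability at most $e^{-s\beta/n}$.

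The algorithm has at most $(n|\mathcal C|+1)^R$ possible outputs, where now $R=\lceil92\theta^3/\epsilon\rceil$. Take $\beta=\phi_0\epsilon/8$, and apply a union bound over all outputs, groups, and cutoffs. Since $nR/\beta=O(n^2/\epsilon^2)$, the stated sample size ensures that, with probability at least $1-\delta$, all empirical allocations and entitlements satisfy $\hat a\le2a+\beta$ and $\hat e\ge e/2-\beta$.

For the returned predictor, Theorem 7 then gives
$$2a+\beta\ge\hat a\ge\phi_0(\hat e-\epsilon/4)\ge\phi_0(e/2-\beta-\epsilon/4).$$
This implies $a\ge(\phi_0/4)(e-\epsilon)$. Each round computes the UA position probabilities of $s$ pools and checks $n|\mathcal C|$ inequalities, which gives the running time. $\square$

## 5 Rankings with Shared Randomness

A *mixture* draws a predictor afresh for each pool, independently of that pool, and then applies UA ranking. Its allocations are the averages of those of its predictors. A mixture still scores candidates one at a time, but their sampled labels can be correlated.

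**Proposition 11.** If mixtures are allowed in Definition 2, the optimal factor is $\Theta(1/\log n)$.

*Proof.* We first prove the guarantee. Let $K=\lfloor\log_2n\rfloor+1$. Each strict order on the finite set $\mathcal X$ is induced by a deterministic predictor. By the minimax theorem, it suffices to find, for any coefficients $y_{x,k}\ge0$, an order whose predictor $f$ satisfies
$$\sum_{x,k}y_{x,k}\,a_k(\{x\};f)\ge\frac1{2K}\sum_{x,k}y_{x,k}\,e_k(\{x\}).$$

One of the $K$ ranges $I=[2^j,2^{j+1})\cap[n]$ of cutoffs accounts for at least a $1/K$ fraction of the sum on the right. Order $\mathcal X$ by decreasing $Y(x)=\sum_{k\in I}y_{x,k}$. Let $V$ be the expected sum of the $2^j$ largest values $Y(x_i)$ in a pool. The left side is at least $V$. The contribution of $I$ to the sum on the right is at most $\mathbb E\sum_{i:\sigma(i)<2^{j+1}}Y(x_i)\le2V$. This proves the guarantee.

For the converse, let $n\ge8$ and $J=\lfloor\frac13\log_2n\rfloor$. Take individuals $1,\dots,J$ and a filler. Draw $q$ uniformly from $[J]$. Each candidate independently equals each $j\in[J]$ with probability $2^{-q}/J$, and is otherwise the filler. Give label $J+2-j$ to the first $2^{j-1}$ copies of $j$, or to all copies if there are fewer. Everyone else has label 1.

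The selected copies of $j$ all lie in the true top $2^j$. The expected number of copies is at least $2^J$, so (1) gives
$$\sum_{j=1}^J2^{-j}e_{2^j}(\{j\})\ge J/4.\tag{5}$$

Fix a predictor $f$. The score distribution of a non-filler does not depend on $q$. Describe such a score by its upper quantile $u$, which is uniform on $[0,1]$. Let $w_j(u)$ be the conditional probability that the candidate is $j$, so that $\sum_jw_j(u)=1$. Ignoring competition from fillers,
$$a_k(\{j\};f)\le\frac1J\int_0^1w_j(u)\sum_{q=1}^Jn2^{-q}\,\mathbb P\big[\mathrm{Bin}(n-1,2^{-q}u)<k\big]\,du.$$

The inner sum is at most $n$. For a second bound, put $\mu_q=(n-1)2^{-q}u$, so that $n2^{-q}\le2\mu_q/u$. The values $\mu_q\le2k$ sum to at most $4k$. For the other values, the Chernoff bound makes the probability at most $e^{-\mu_q/8}$, and
$$\sum_q\mu_qe^{-\mu_q/8}\le2\sum_q\int_{\mu_q/2}^{\mu_q}e^{-t/8}\,dt\le16.$$
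The inner sum is therefore at most $2(4k+16)/u\le40k/u$. Consequently,
$$\sum_{j=1}^J2^{-j}a_{2^j}(\{j\};f)\le\frac1J\int_0^1\min\{n,40/u\}\,du=O(1).$$
This bound is preserved by averaging over predictors. Comparing it with (5) gives $\phi=O(1/J)$. $\square$

## 6 Conclusions and Future Work

Without its two independence assumptions, the multigroup guarantee for UA ranking falls from a factor of 1 to a factor of $\Theta(n^{-1/4})$. This factor can be learned efficiently, but multiaccuracy does not ensure it. The predictor we construct is trained for the allocations it induces, and need not estimate the true labels.

Our hard instances set the first position against cutoffs of order $n^{3/4}$ and larger. It remains open to find the optimal factor when only the first $K\ll n^{3/4}$ positions matter. It would also be useful to identify conditions on the variation between pools under which a constant factor can be learned.

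## A Proof of the Key Lemma

Write $u_i=W_i/z$. The definition of the level gives $\sum_ih(u_i)\le2$. The following inequalities hold for all $v\ge0$ and $c\ge1$, directly from the definitions:
$$H(v)\le h(v),\qquad H(v)\le1/\theta+v^{3/2},\qquad H(cv)\le c^3H(v),$$
$$c\,h(v)\le h(cv)\le c^3h(v),\qquad G(v/c)\le G(v)/c.$$

**Part 1.** We first show that
$$\sum_jH(\rho_ku_j/8)\le k/2.\tag{6}$$
If $k<4\theta^3$, the sum is at most $\frac18\rho_k^3\sum_jh(u_j)\le k/4$.

Suppose that $k\ge4\theta^3$. The values $u_j\ge1/\theta$ satisfy $u_j=h(u_j)$. They sum to at most 2, so their $3/2$ powers sum to at most $2^{3/2}$. The remaining values satisfy $u_j^{3/2}=\sqrt{h(u_j)}/\theta$. By Cauchy–Schwarz, these powers sum to at most $\sqrt{2n}/\theta=\sqrt2\,\theta$. Hence $\sum_ju_j^{3/2}\le5\theta$, and
$$\sum_jH(\rho_ku_j/8)\le\frac n\theta+8^{-3/2}\cdot\frac k\theta\cdot5\theta\le\frac k4+\frac k4.$$
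This proves (6).

By (3) and the hypotheses, $1\le8z/\rho_k\le2^{L-1}$. Choose $\ell\in[L]$ with $8z/\rho_k\le2^{\ell-1}<16z/\rho_k$. Candidate $i$ draws a label of at least $\ell$ with probability at least
$$H(\rho_ku_i/16)\ge2^{-12}b_{i,k}.$$
By (6) and Markov's inequality, with probability at least $1/2$ fewer than $k$ other candidates draw such a label. These two events are independent. Together they place $i$ in the top $k$, however ties are broken.

**Part 2.** We first show that
$$g_k\min\{1,\theta^2u^2\}\le\theta^2H(\rho_ku)\qquad\text{for all }u\ge\theta^{-2}.\tag{7}$$
Put $r=\min\{k^{1/3},\theta\}$. Then $r\le\rho_k$ and $g_k=\min\{r^3,\theta^{1/2}r^{3/2}\}$. Since $H$ is nondecreasing, it suffices to bound $\theta^2H(ru)$ from below. There are three cases.

- If $ru\le1/\theta$, then $\theta^2H(ru)=r^3(\theta^2u)(\theta^2u^2)\ge g_k\theta^2u^2$.
- If $1/\theta\le ru\le1$, then $\theta^2H(ru)\ge\theta^{1/2}r^{3/2}(\theta u)^{3/2}\ge g_k\min\{1,\theta^2u^2\}$.
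- If $ru\ge1$, then $\theta^2H(ru)=\theta^2\ge g_k$.

This proves (7).

Let $W_i'$ and $z'\ge z$ be the updated weights and level, and put $u_i'=W_i'/z$. Since $g_k\le\theta^2\le W_i$, we have $u_i'\le2u_i$. Moreover,
$$1=\sum_iG(W_i'/z')\le\frac z{z'}\sum_iG(u_i').$$
Together with $\sum_iG(u_i)=1$, this gives
$$z'-z\le z\sum_{i\in I}\big(G(u_i')-G(u_i)\big).$$

A term with $u_i'\le\theta^{-2}$ is zero. For any other term, $G$ is Lipschitz on $[0,u_i']$ with constant $3\min\{1,(\theta u_i')^2\}$, and $u_i'-u_i=g_k/z$. By (7),
$$z\big(G(u_i')-G(u_i)\big)\le3g_k\min\{1,(\theta u_i')^2\}\le3\theta^2H(\rho_ku_i')\le24\theta^2b_{i,k}.$$
Summing over $i\in I$ proves part 2.

**Part 3.** For $j<4\theta^3$, we have $g_j\ge\min\{j,\frac12\sqrt{\theta j}\}$. Therefore
$$\sum_{j<4\theta^3}\frac1{\rho_jg_j}\le\sum_{j\ge1}j^{-4/3}+\frac2{\sqrt\theta}\sum_{j<4\theta^3}j^{-5/6}\le4+\frac{12\,(4\theta^3)^{1/6}}{\sqrt\theta}\le20.$$
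For $j\ge4\theta^3$, we have $g_j=\theta^2$. These indices contribute at most
$$\theta^{-4/3}\sum_{j\le n}j^{-2/3}\le3\theta^{-4/3}n^{1/3}=3.$$
The total is at most 23. $\square$
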